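# Polyhedral Analysis with the Standard Widening is 2-EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of the classical method for inferring linear invariants, due to Cousot and Halbwachs: iterate over convex polyhedra, take convex hulls at merge points, and widen at loop heads. Our programs have real variables, and their edges carry conjunctions of non-strict linear constraints. We consider the usual global iteration, in exact arithmetic, with a constant widening delay and a constant number of descending steps. We prove that deciding whether this analysis shows a program point to be unreachable is 2-EXPTIME-complete.

The cost is tied to the precision obtained. Every analysis that relies on convex invariants and proves all that the classical one proves is 2-EXPTIME-hard. Every sound analysis of any kind that proves all this is EXPSPACE-hard, and we give one that runs in exponential space. The lower bounds hold for programs with 13 variables and a single loop. In particular, no sound polynomial-space method subsumes widening. For strategy iteration over templates to subsume it, doubly exponentially many template rows are sometimes necessary and always sufficient.

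**Keywords:** static program analysis, abstract interpretation, convex polyhedra, widening, strategy iteration, computational complexity.

## 1. Introduction

To show that a program never overflows a buffer or violates an assertion, a static analyzer looks for an *inductive invariant*: a property that holds initially, is preserved by every step, and excludes the error. For numerical programs, the best known family of such properties is that of systems of linear inequalities, that is, convex polyhedra.

### 1.1. Polyhedral analysis

Cousot and Halbwachs [4] compute polyhedral invariants by propagating polyhedra along the control flow graph. Where paths merge, they take the convex hull. At loop heads, they force convergence by *widening*, which discards the constraints that the last iteration has violated. In the form given by Halbwachs [11], this operator is known as the *standard widening* [1].

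The analysis is known to be expensive, and the usual explanation is that one operation on polyhedra may take time exponential in the number of variables [21]. This says little about the analysis as a whole. For a fixed number of variables, each operation is polynomial in the size of its operands. The open questions are how large these operands become and how much can be computed by iterating on them.

Consider the following loop, entered with the polygon whose vertices are $(i,i^2)$ for $i=0,\dots,M$:

```
while (*) { y = y + 2*z + 1;  z = z + 1; }
```

The first widening step discards the upper edge of the polygon. The second discards the leftmost of the $M$ lower edges. This causes its neighbor to be violated in the third step, and so on. Widening thus stores one bit per constraint, namely whether that constraint is still present, and the loop body moves these bits around. We shall see that a short program can provide doubly exponentially many such bits and can compute with them.

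### 1.2. Alternatives to widening

Widening is a heuristic, and methods have been designed to avoid it. In a *template* domain [18], the left-hand sides of the inequalities are fixed in advance, and max-strategy iteration computes the strongest inductive invariant of that shape [10]. Gawlitza and Monniaux [9] run it on succinctly represented control flow graphs, which also removes the convex hulls inside loop-free code. Their algorithm uses polynomial space, and they prove that the associated decision problem is $\Pi_2^p$-complete.

Once the template is chosen, this method loses no further precision. The choice of the template is left open in [9], where one suggestion is to take the directions found by a conventional polyhedral analysis. One may hope that some clever choice would make widening unnecessary. This leads to two questions. What is the complexity of the classical analysis itself? And what is the least complexity of *any* method that proves everything the classical analysis proves?

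### 1.3. Contributions

We answer both questions for programs over the reals whose statements are conjunctions of non-strict linear constraints. By the *standard analysis* we mean Algorithm 1 below, with any constant widening delay and any constant number of descending steps.

1. Deciding whether the standard analysis proves a program point unreachable is 2-EXPTIME-complete. Moreover, every analysis that relies on convex invariants and is at least as precise is 2-EXPTIME-hard (Theorems 6.1 and 6.6).
2. Every sound analysis that is at least as precise as the standard one is EXPSPACE-hard, whatever its method. There is such an analysis that runs in exponential space (Theorems 6.2 and 6.7).
3. There are programs with $O(k)$ edges that the standard analysis proves safe after more than $2^{2^k-3}$ iterations. Every Boolean combination of linear inequalities that serves as a loop invariant for this proof has at least $2^{2^k-3}$ atoms (Theorem 6.4).

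The lower bounds use 13 variables and one loop. By the hierarchy theorems, they have unconditional consequences. No implementation of the standard analysis runs in singly exponential time, and no sound polynomial-space analysis subsumes it.

### 1.4. Other related work

We know of no earlier completeness result for polyhedral analysis with widening. Hardness is known for individual operations on polytopes of unbounded dimension [22]. For template invariants with Boolean control variables, Monniaux and Schrammel [17] give an NEXPTIME upper bound.

Whether a suitable polyhedral invariant *exists* is a different question from whether widening finds one. Monniaux proved it undecidable, first with a quadratic guard [15] and recently with linear arithmetic only [16]. Fijalkow et al. [6] treat semilinear invariants. We borrow from [15, 16] the idea of stepping along a parabola by affine assignments. Our functions $\sigma_a$ are a four-dimensional version of the slack functions of [16], and are also the classical lifting of a Voronoi diagram [5].

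Our first result is close in spirit to the theorem of Van Horn and Mairson that $k$CFA is EXPTIME-complete [23]. There too, the decision problem is the verdict of an analysis, and the hardness comes from its approximations. When the dimension is stable, widening behaves like the Houdini algorithm [8], with the facets as candidate invariants.

The gadgets of Section 4 combine known ideas: the Cayley trick [13], repeated squaring of a relation [19], and reflection relations [2, 14], applied to the sawtooth approximation of the parabola [24].

## 2. Basics

### 2.1. Notations

For $z\in\mathbb R^4$, we write $|z|$ for the Euclidean norm and $|z|_\infty$ for the maximum norm. The *size* of a rational vector or inequality is its number of bits. Hardness refers to polynomial-time many-one reductions. The classes EXPSPACE and 2-EXPTIME correspond to space $2^{L^{O(1)}}$ and to time $2^{2^{L^{O(1)}}}$, where $L$ is the length of the input.

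Whenever an integer $k\ge 2$ is given, we set
$$K=2^k,\qquad M=2^K,\qquad B=M/2 .$$

### 2.2. Polyhedra

A *polyhedron* is a subset of $\mathbb R^d$ defined by finitely many non-strict linear inequalities with rational coefficients. Equivalently, it has the form $\operatorname{conv}V+\operatorname{cone}R$ for finite sets $V,R$ of rational vectors, its *generators*. The *join* $P\sqcup Q$ is the closed convex hull of $P\cup Q$. For nonempty operands, it is generated by the generators of $P$ together with those of $Q$.

We write $\operatorname{aff}P$ for the affine hull, and set $\dim\emptyset=-1$. A *facet* of $P$ is a nonempty face of dimension $\dim P-1$. A *facet half-space* of $P$ is the part of $\operatorname{aff}P$ on which an inequality defining a facet holds. Every system that defines a nonempty $P$ contains a subsystem defining $\operatorname{aff}P$, and an inequality for each facet [20, Ch. 8].

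The *facet complexity* $\varphi(P)$ is the least $\varphi\ge d$ such that $P$ can be defined by inequalities that each have size at most $\varphi$. The *vertex complexity* $\nu(P)$ is defined in the same way with generators. Neither counts the inequalities or the generators.

**Theorem 2.1** ([20, Thm. 10.2]). *For every polyhedron $P\subseteq\mathbb R^d$, we have $\nu(P)\le 4d^2\varphi(P)$ and $\varphi(P)\le 4d^2\nu(P)$.*

### 2.3. Counter systems

Our reductions start from the following problem. Given $k$, let $A=(2\mathbb Z)^4\cap[0,B]^4$. A *counter system* $\mathcal C$ consists of

1. an integer $k\ge2$, written in unary;
2. two points $a_{\rm in},a_{\rm out}\in A$; and
3. a finite set of *rules* $(g,e_1,e_2)$, where $e_1,e_2\in(2\mathbb Z)^4$ and $g$ is a conjunction of bounds $z_i\le c$ or $z_i\ge c$ with integer constants $c$.

A rule is *unary* if $e_1=e_2$, and *binary* otherwise. A system is unary if all its rules are. For $S\subseteq A$, let
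$$S^+=S\cup\{a_{\rm in}\}\cup\{a\in A\mid g(a),\ a-e_1\in S \text{ and } a-e_2\in S\text{ for some rule }(g,e_1,e_2)\}.$$
We set $S_0=\emptyset$ and $S_{i+1}=S_i^+$. The set of *derivable* points is $S^*=\bigcup_i S_i$.

**Lemma 2.2.** *Deciding whether $a_{\rm out}\in S^*$ is 2-EXPTIME-hard. For unary systems it is EXPSPACE-hard.*

*Proof.* Every language in 2-EXPTIME is accepted by an alternating Turing machine in exponential space [3]. For a language in EXPSPACE, the machine can be taken deterministic. We may assume that it has one tape over $\{0,1\}$, and that each universal step chooses between two states and changes nothing else.

Given an input word of length $\ell$, we apply the usual simulation by three counters [7]. Two counters hold the two halves of the tape, read as binary numbers. The third is used to double or halve them. The finite control writes the input at the start, and empties the counters before accepting. We obtain, in polynomial time, an alternating counter machine with a single final configuration. It has no universal step if the Turing machine has none.

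Write configurations as points $c\in\mathbb N^4$, with the control state as first coordinate. For some polynomial $\pi$, all coordinates of reachable configurations are at most $2^{2^{\pi(\ell)}}$. We take $k=\pi(\ell)+2$, so that $2c\in A$ for every reachable $c$.

Each move adds a constant vector $f$ to $c$, subject to a conjunction $g$ of bounds on the coordinates of $c$. Let $g'$ be $g$ with its constants doubled. A non-universal move yields the rule $(g',-2f,-2f)$. A universal choice between $f_1$ and $f_2$ yields the rule $(g',-2f_1,-2f_2)$. Let $a_{\rm in}$ be twice the final configuration, and $a_{\rm out}$ twice the initial one.

By induction, every derivable point is twice a configuration that has a finite accepting computation tree. Conversely, an accepting tree for the initial configuration contains only reachable configurations, so their doubles are derivable from the leaves up. Hence $a_{\rm out}\in S^*$ if and only if the input is accepted. ∎

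**Example 2.3** (Running Example). Let $\mathcal C_k$ have $a_{\rm in}=0$, $a_{\rm out}=(2,0,0,0)$, and two unary rules with trivial guards and vectors $\pm(4,0,0,0)$. Its derivable points are the points $(4i,0,0,0)$ with $0\le 4i\le B$. The point $a_{\rm out}$ is not among them.

## 3. The Framework

### 3.1. Control Flow Graphs and Collecting Semantics

We use the program model of [9]. A *program* $G=(N,E,\mathbf{st})$ has a finite set $N$ of points, a start point $\mathbf{st}$ without incoming edges, and edges $(u,s,v)\in E$ labeled by statements. A state is a vector $x\in\mathbb R^n$.

A *statement* $s$ is a conjunction of non-strict linear inequalities with rational coefficients. It relates the state $x$ before the step to the state $x'$ after it, and may contain auxiliary variables, which are existentially quantified. We write $[\![s]\!](X)$ for the set of successors of the states in $X$. If $X$ is a polyhedron, so is $[\![s]\!](X)$.

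Our lower bounds only use *guarded assignments*, of the form $g(x)\wedge x'=f(x)$ with $f$ affine. When describing them, we omit the variables that do not change.

An *inductive invariant* is a family of sets $I[v]\subseteq\mathbb R^n$, for $v\in N$, such that $I[\mathbf{st}]=\mathbb R^n$ and $[\![s]\!](I[u])\subseteq I[v]$ for all $(u,s,v)\in E$. It is *convex* if every $I[v]$ is convex. The least inductive invariant consists of the *reachable* states.

### 3.2. The Standard Widening

Let $P\subseteq Q$ be polyhedra. If $P$ is empty, then $P\nabla Q=Q$. Otherwise, $P\nabla Q$ is the intersection of $\operatorname{aff}Q$ with those facet half-spaces of $Q$ whose boundary contains $P$ or a facet of $P$. This is Halbwachs' operator [11], written in a form that does not depend on the representation; see [1]. We use two of its properties.

- **(W1)** We have $Q\subseteq P\nabla Q$ and $\varphi(P\nabla Q)\le\varphi(Q)$.
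- **(W2)** If $\dim P=\dim Q\geq 0$, then $P\nabla Q$ is the intersection of $\operatorname{aff}P$ with those facet half-spaces of $P$ that contain $Q$. In particular, $\varphi(P\nabla Q)\le\varphi(P)$.

The first is immediate from the definition. For the second, note that $P$ and $Q$ have the same affine hull. A facet half-space of $Q$ whose boundary contains a facet of $P$ is then a facet half-space of $P$. Conversely, a facet half-space of $P$ that contains $Q$ is a facet half-space of $Q$.

### 3.3. Abstract Semantics

An *instance* consists of a program $G$, a point $\mathbf{bad}\in N$, and a list $W\subseteq N\setminus\{\mathbf{st}\}$ of *widening points* that meets every cycle of $G$.

Let $X$ assign a polyhedron to every $w\in W$. We extend it to all points by setting $\hat X[\mathbf{st}]=\mathbb R^n$, $\hat X[w]=X[w]$ for $w\in W$, and $\hat X[v]=F_v(X)$ for all other $v$, where
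$$F_v(X)=\bigsqcup_{(u,s,v)\in E}[\![s]\!](\hat X[u]).$$
This is well defined because removing $W$ leaves an acyclic graph.

We fix two constants: the widening delay $\delta\ge0$ and the number $\delta'\ge0$ of descending steps.

**Algorithm 1** (The Standard Analysis).

1. Set $X[w]:=\emptyset$ for all $w\in W$.
2. While $F_w(X)\not\subseteq X[w]$ for some $w\in W$, take the first such $w$ and *update* it as follows. Let $Q=X[w]\sqcup F_w(X)$. If $w$ has been updated fewer than $\delta$ times, set $X[w]:=Q$. Otherwise set $X[w]:=X[w]\nabla Q$.
3. Repeat $\delta'$ times: set $X[w]:=F_w(X)$, simultaneously for all $w\in W$.
4. Answer *safe* if $\hat X[\mathbf{bad}]=\emptyset$, and *unknown* otherwise.

When step 2 ends, $\hat X$ is an inductive invariant. Since each $F_w$ is monotone, step 3 preserves this property and can only shrink $\hat X$.

### 3.4. Comparing Analyses

An *analysis* is any algorithm that answers *safe* or *unknown* on every instance. It is

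- *sound* if it answers *safe* only when no state is reachable at $\mathbf{bad}$;
- *convex* if it answers *safe* only when some convex inductive invariant is empty at $\mathbf{bad}$;
- *at least as precise as the standard analysis* if it answers *safe* whenever Algorithm 1 does.

The standard analysis is convex, and convex analyses are sound. We call an analysis hard for a complexity class if the set of instances on which it answers *safe* is. An instance is *simple* if it has 13 variables, only guarded assignments, and a single widening point.

## 4. Basic Observations

In this section we show that short loop-free programs make the analysis produce very large polytopes. From now on, and until Section 6.3, we have $n=13$. The last variable is called $t$.

### 4.1. What Joins Compute

**Lemma 4.1** (Cayley trick). *For polyhedra $P_1,P_2\subseteq\mathbb R^d$, the points of $(P_1\times\{1\})\sqcup(P_2\times\{-1\})$ with last coordinate $0$ form the set $(\frac12P_1+\frac12P_2)\times\{0\}$.*

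*Proof.* If one operand is empty, both sets are empty. Otherwise, write $P_i=\operatorname{conv}V_i+\operatorname{cone}R_i$. A point of the join with last coordinate $0$ gives total weight $\frac12$ to each $V_i$. Its first $d$ coordinates are therefore
$$\tfrac12v_1+\tfrac12v_2+r_1+r_2=\tfrac12(v_1+2r_1)+\tfrac12(v_2+2r_2),$$
with $v_i\in\operatorname{conv}V_i$ and $r_i\in\operatorname{cone}R_i$. The converse inclusion holds by convexity. ∎

Let $P\subseteq\mathbb R^d$ with $d\le12$. A *builder* of $P$ is a loop-free program of guarded assignments, with an exit point at which the analysis (with $W=\emptyset$) computes $P\times\{0\}$. Only this abstract behavior matters: a builder need not have any concrete execution that reaches its exit.

A polyhedron given by explicit constraints has a builder with one edge. Given a builder of $P$, an explicit polyhedron $C$ and an affine map $f$, one more edge yields a builder of $f(P\cap C)$.

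**Lemma 4.2.** *Given builders of $P_1$ and $P_2$, a constant number of further edges yields a builder of*

1. *the Minkowski sum $f_1(P_1)+f_2(P_2)$, for affine maps $f_1,f_2$ with values in $\mathbb R^d$, $d\le12$;*
2. *the composition $\{(x,x'')\mid\exists x'.\ (x,x')\in P_1,\ (x',x'')\in P_2\}$, if $P_1\subseteq\mathbb R^{d_1}\times\mathbb R^{d_2}$, $P_2\subseteq\mathbb R^{d_2}\times\mathbb R^{d_3}$ and $d_1+d_2+d_3\le12$.*

*If $P_1=P_2$, a single copy of the builder serves for both.*

*Proof.* (1) Let the two builders share their start point. From the first exit, add an edge that assigns $(2f_1(x),0,\dots,0,1)$ to the state. From the second, add an edge that assigns $(2f_2(x),0,\dots,0,-1)$. Merge the two edges and append the guard $t=0$. Lemma 4.1 gives the result. If $P_1=P_2$, both edges may leave the same exit.

(2) Apply (1) with $f_1(x,x')=(x,0,x')$ and $f_2(x',x'')=(0,x'',-x')$. Then require the last block to be zero. ∎

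The case $d_1=0$ of (2) gives the image of a polyhedron under a relation. Composing a relation with itself $k$ times over gives the following.

**Corollary 4.3.** *Let $P\subseteq\mathbb R^d$ and $R\subseteq\mathbb R^d\times\mathbb R^d$ be fixed polyhedra, with $d\le 4$. The image $R^K(P)$ of $P$ under $K=2^k$ applications of $R$ has a builder with $O(k)$ edges.* ∎

### 4.2. Three Polytopes

**Lemma 4.4.** *The polygon $\Pi=\operatorname{conv}\{(i,i^2)\mid i=0,\dots,M\}$ has a builder with $O(k)$ edges.*

*Proof.* Consider the relation $R$ on $\mathbb R^2$ defined by
$$\xi/2\le\xi'\le1-\xi/2,\qquad \eta'=(\xi+\eta)/4 .$$
It maps a point $(\xi,\eta)$ with $\xi\le1$ to the segment whose endpoints are
$$f_0(\xi,\eta)=\big(\xi/2,\ (\xi+\eta)/4\big)\quad\text{and}\quad f_1(\xi,\eta)=\big(1-\xi/2,\ (\xi+\eta)/4\big).$$
Let $C$ be a convex set on which $\xi\le1$. Then $R(C)$ is convex and is the union of these segments, so $R(C)=\operatorname{conv}(f_0(C)\cup f_1(C))$.

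With $c(\xi)=(\xi,\xi-\xi^2)$, we have $f_0(c(\xi))=c(\xi/2)$ and $f_1(c(\xi))=c(1-\xi/2)$. Let $C_0$ be the segment from $c(0)$ to $c(1)$. By induction on $\ell$,
$$R^\ell(C_0)=\operatorname{conv}\{c(i/2^\ell)\mid i=0,\dots,2^\ell\}.$$
We build $R^K(C_0)$ by Corollary 4.3. The map $(\xi,\eta)\mapsto(\xi,\xi-\eta)$ sends its vertices to the points $(i/M,i^2/M^2)$. It remains to apply $(\xi,\eta)\mapsto(2\xi,4\eta)$ $K$ times, again by Corollary 4.3. ∎

For $z\in\mathbb R^4$, let $\lambda(z)=(z,|z|^2)\in\mathbb R^5$. We define
$$\Omega=\operatorname{conv}\big\{\lambda(b)\ \big|\ b\in\{-\tfrac32,-\tfrac12,\dots,M-\tfrac32\}^4\big\}.$$
The facets of $\Omega$ will be our memory.

We also need a variable that can reach the value $B$, and that the analysis knows to be at most $B$. We cannot write $B$ in the program, since it has exponentially many bits. Instead, let
$$v_i=(2^i,\,i2^i),\qquad D=\operatorname{conv}\{0,v_0,\dots,v_{K-1}\},\qquad \Gamma(m,j)=(2m,\,2j+2m).$$
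Note that $\Gamma(v_i)=v_{i+1}$, and that $v_{K-1}$ has first coordinate $B$.

**Lemma 4.5.** *Every $(m,j)\in D$ satisfies $m\le B$. If moreover $j\le(K-2)m$, then $\Gamma(m,j)\in D$.*

*Proof.* The first claim holds at the generators. The points $0,v_0,\dots,v_{K-1}$ lie on the graph of the strictly convex function $m\mapsto m\log_2m$, extended by $0$ at $0$. They are thus the vertices of $D$, in this cyclic order. The line $j=(K-2)m$ passes through $0$ and $v_{K-2}$, which are the two neighbors of $v_{K-1}$, and $v_{K-1}$ lies above it. The part of $D$ on or below the line is therefore $\operatorname{conv}\{0,v_0,\dots,v_{K-2}\}$. The linear map $\Gamma$ sends this part into $D$. ∎

**Lemma 4.6.** *The polytope $\Omega\times D\subseteq\mathbb R^7$ has a builder with $O(k)$ edges.*

*Proof.* Let $u_1,\dots,u_4$ be the unit vectors of $\mathbb R^4$. The affine map $(\xi,\eta)\mapsto\big((\xi-\frac32)u_\ell,\ \eta-3\xi+\frac94\big)$ sends $(i,i^2)$ to $\lambda((i-\frac32)u_\ell)$. A sum of convex hulls is the convex hull of the sums. Hence $\Omega$ is the Minkowski sum of these four images of $\Pi$.

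For $D$, consider the relation $U$ on $\mathbb R^3$ defined by
$$\theta'\ge\theta,\qquad m'=2m+\theta'-\theta,\qquad j'=2j+2m .$$
It applies $\Gamma$ to $(m,j)$, and then adds a non-negative multiple of $(v_0,1)$ to $(m,j,\theta)$. By induction, $U^K(\{0\})=\operatorname{cone}\{(v_i,1)\mid 0\le i<K\}$. Requiring $\theta\le1$ and dropping $\theta$ gives $D$.

Finally, $\Omega\times D=(\Omega\times\{0\})+(\{0\}\times D)$. The result follows from Lemma 4.2, Corollary 4.3 and Lemma 4.4. ∎

All coefficients in this builder are taken from a fixed finite set.

## 5. Computing by Widening

We now make widening run a counter system. Each point of $A$ names a facet of $\Omega$, and a facet will be discarded only if its name is derivable.

### 5.1. Facets as Facts

For $a\in\mathbb Z^4$ and $p=(z,y)\in\mathbb R^4\times\mathbb R$, let
$$\sigma_a(p)=y-2a\cdot z+|a|^2=(y-|z|^2)+|z-a|^2 .$$
The first expression shows that $\sigma_a$ is affine. The second shows that $\sigma_a(\lambda(b))=|a-b|^2$, and that for fixed $p$ the value $\sigma_a(p)$ increases with the distance from $a$ to $z$.

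For $e\in\mathbb Z^4$, the affine map
$$\tau_e(z,y)=(z+e,\ y+2e\cdot z+|e|^2)$$
preserves $y-|z|^2$. Therefore
$$\tau_e(\lambda(b))=\lambda(b+e)\qquad\text{and}\qquad\sigma_a(\tau_e(p))=\sigma_{a-e}(p).\tag{5.1}$$

Let $\Lambda=\{-1,0,\dots,B+1\}^4$.

**Lemma 5.1.** *The polytope $\Omega$ has dimension 5. For every $a\in\Lambda$, the inequality $\sigma_a\ge1$ holds on $\Omega$ and defines a facet of it.*

*Proof.* If all coordinates of $b$ are in $\mathbb Z+\frac12$, then $|a-b|^2\ge4\cdot\frac14=1$. Equality holds exactly at the 16 corners of the unit cube centered at $a$. Since $B+\frac32\le M-\frac32$, these corners all occur in the definition of $\Omega$. Their images under $\lambda$ span the hyperplane $\sigma_a=1$, and the other generators of $\Omega$ lie off that hyperplane. ∎

For $S\subseteq A$, we keep the facets whose names are not in $S$:
$$J(S)=\{p\in\mathbb R^5\mid \sigma_a(p)\ge1\text{ for all }a\in\Lambda\setminus S\}.$$
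The polyhedron $J(S)$ contains $\Omega$ and grows with $S$. Distinct integer points are at distance at least 1, so for all $a\in A$,
$$\lambda(a)\in J(S)\iff a\in S.\tag{5.2}$$

The next lemma says that removing a facet exposes only a small region around its name. This is the reason for restricting $A$ to even points.

**Lemma 5.2.** *Let $S\subseteq A$, and let $p=(z,y)\in J(S)$ with $z\in[0,B]^4$. If $\sigma_a(p)<1$ for some $a\in\mathbb Z^4$, then $a\in S$ and $|z-a|_\infty\le\frac12$.*

*Proof.* Let $b$ be an integer point nearest to $z$. Then $b\in[0,B]^4$ and $|z-b|_\infty\le\frac12$. We have $\sigma_b(p)\le\sigma_a(p)<1$, so $b\in S$. It suffices to show that $a=b$.

Suppose that $a_i\ne b_i$. Let $b'\in\Lambda$ be obtained from $b$ by moving coordinate $i$ one unit towards $a_i$. As $b'_i$ lies between $b_i$ and $a_i$,
$$|z_i-b'_i|\le\max(|z_i-b_i|,|z_i-a_i|)=|z_i-a_i| .$$
For $\ell\ne i$, we have $|z_\ell-b'_\ell|=|z_\ell-b_\ell|\le|z_\ell-a_\ell|$. Hence $\sigma_{b'}(p)\le\sigma_a(p)<1$, and $b'\in S$. But $b$ and $b'$ cannot both belong to $(2\mathbb Z)^4$. ∎

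### 5.2. The Program

Let $\mathcal C$ be a counter system. We write the 13 variables as $(p,q,r,t)$, with $p=(z,y)\in\mathbb R^5$, $q=(m,j)\in\mathbb R^2$ and $r\in\mathbb R^5$. The guard $\mathrm{box}(z)$ stands for $\bigwedge_i 0\le z_i\le m$.

The program $G(\mathcal C)$ consists of the builder of $\Omega\times D$, a loop head $h$, the point $\mathbf{bad}$, and one point $u_\rho$ for each binary rule $\rho$. It has the following further edges.

| Name | Edge | Guard | Assignment |
|---|---|---|---|
| entry | exit of builder $\to h$ | none | none |
| bypass | $\mathbf{st}\to h$ | none | $(p,q,r,t):=(\lambda(\frac12,\frac12,\frac12,\frac12),v_0,0,0)$ |
| seed | $h\to h$ | none | $p:=\lambda(a_{\rm in})$ |
| grow | $h\to h$ | $j\le(K-2)m$ | $q:=\Gamma(q)$ |
| unary rule $(g,e,e)$ | $h\to h$ | $\mathrm{box}(z)\wedge\mathrm{box}(z+e)\wedge g(z+e)$ | $p:=\tau_e(p)$ |
| binary rule $\rho=(g,e_1,e_2)$ | $h\to u_\rho$ | $\mathrm{box}(z)$ | $(p,r,t):=(\tau_{e_1}(p),\tau_{e_1}(p),1)$ |
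| | $h\to u_\rho$ | $\mathrm{box}(z)$ | $(p,r,t):=(\tau_{e_2}(p),-\tau_{e_2}(p),-1)$ |
| | $u_\rho\to h$ | $t=0\wedge r=0\wedge\mathrm{box}(z)\wedge g(z)$ | none |
| exit | $h\to\mathbf{bad}$ | $p=\lambda(a_{\rm out})$ | none |

We take $W=\{h\}$. The instance is simple. It can be computed from $\mathcal C$ in polynomial time, since $K-2$ has $k$ bits.

**Example 5.3.** For the system $\mathcal C_k$ of Example 2.3, the loop of $G(\mathcal C_k)$ reads as follows.

```
while (*) choose {
  { z = (0,0,0,0);  y = 0; }
  { assume(j <= (K-2)*m);         j = 2*j + 2*m;      m = 2*m;     }
  { assume(box(z) && z1+4 <= m);  y = y + 8*z1 + 16;  z1 = z1 + 4; }
  { assume(box(z) && z1 >= 4);    y = y - 8*z1 + 16;  z1 = z1 - 4; }
}
assert(!(z == (2,0,0,0) && y == 4));
```

### 5.3. What Widening Preserves

For $S\subseteq A$, let $Y(S)=J(S)\times D\times\{0\}\subseteq\mathbb R^{13}$. Since $h$ is the only widening point, we identify $X$ with $X[h]$.

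**Lemma 5.4.** *If $X\subseteq Y(S)$, then $F_h(X)\subseteq Y(S^+)$.*

*Proof.* The set $Y(S^+)$ is closed and convex, so it suffices to examine each edge into $h$. The entry and bypass edges produce points of $\Omega\times D\times\{0\}$. The seed edge is covered by (5.2), and the grow edge by Lemma 4.5.

Let $(p,q,r,t)$, with $p=(z,y)$, be a point that arrives at $h$ through a rule $(g,e_1,e_2)$. We claim that

1. $q\in D$, $r=0$ and $t=0$;
2. $z\in[0,B]^4$ and $g(z)$ holds;
3. for $i=1,2$, we have $p=\tau_{e_i}(p_i)$ for some $p_i=(z^{(i)},y^{(i)})\in J(S)$ with $z^{(i)}\in[0,B]^4$.

For a unary rule, this follows from the guard, because $m\le B$ on $D$. For a binary rule, the guard $t=0$ and Lemma 4.1 show that the point is the midpoint of
$$(\tau_{e_1}(p_1),q_1,\tau_{e_1}(p_1),1)\quad\text{and}\quad(\tau_{e_2}(p_2),q_2,-\tau_{e_2}(p_2),-1),$$
where each $(p_i,q_i)\in J(S)\times D$ satisfies the guard $\mathrm{box}$. The guard $r=0$ gives $\tau_{e_1}(p_1)=\tau_{e_2}(p_2)=p$. We have $q\in D$ by convexity, and the remaining guards give (2). This proves the claim.

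It remains to show that $p\in J(S^+)$. Suppose that $\sigma_a(p)<1$ for some $a\in\Lambda$. By (5.1), we have $\sigma_{a-e_i}(p_i)<1$ for $i=1,2$. Lemma 5.2 then yields
$$a-e_i\in S\qquad\text{and}\qquad|z-a|_\infty=|z^{(i)}-(a-e_i)|_\infty\le\tfrac12 .$$
The point $a$ is integral, so it satisfies every bound with an integer constant that $z$ satisfies. By (2), $a\in[0,B]^4$ and $g(a)$ holds. Moreover, $a$ is even, because $a-e_1$ and $e_1$ are. Hence $a\in S^+$. ∎

**Lemma 5.5.** *Let $X_i$ be the value at $h$ after $i\ge1$ updates of Algorithm 1 on $G(\mathcal C)$. Then $X_i\subseteq Y(S_{i-1})$. If $a_{\rm out}\notin S^*$, the standard analysis answers safe.*

*Proof.* At the first update, only the entry and bypass edges contribute. Thus $X_1=\Omega\times D\times\{0\}\subseteq Y(S_0)$.

Assume that $X_i\subseteq Y(S_{i-1})$, and let $Q=X_i\sqcup F_h(X_i)$. By Lemma 5.4,
$$X_1\subseteq X_i\subseteq Q\subseteq Y(S_i).$$
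If the widening is delayed, then $X_{i+1}=Q$ and we are done.

Otherwise, observe that these four polyhedra have the same affine hull, namely $r=0\wedge t=0$. Within this hull, $Y(S_i)$ is an intersection of facet half-spaces of $X_1$. They come from the facets of $\Omega$ given by Lemma 5.1 and from the edges of $D$. Let $H$ be one of them. It contains $X_i$, and its boundary contains a facet of $X_1\subseteq X_i$. It is therefore also a facet half-space of $X_i$. It contains $Q$, so by (W2) it contains $X_i\nabla Q$. Hence $X_{i+1}\subseteq Y(S_i)$.

The final value at $h$ is thus contained in $Y(S^*)$, since descending steps only shrink it. If $a_{\rm out}\notin S^*$, then by (5.2) none of its points satisfies the guard of the exit edge. ∎

**Remark 5.6.** The proof works for any delay, constant or not. It also works for any operator $\nabla'$ such that $\emptyset\nabla'Q=Q$, and $Q\subseteq P\nabla'Q\subseteq P\nabla Q$ whenever $\dim P=\dim Q$. This includes widening up to a set of constraints [12] and the refined widening of Bagnara et al. [1].

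### 5.4. What Every Invariant Contains

For $a\in A$, let $\mathrm{state}(a)=(\lambda(a),v_{K-1},0,0)$.

**Lemma 5.7.** *Let $I$ be an inductive invariant of $G(\mathcal C)$. Assume that $I$ is convex or that $\mathcal C$ is unary. Then $\mathrm{state}(a)\in I[h]$ for all $a\in S^*$. In particular, $I[\mathbf{bad}]\ne\emptyset$ if $a_{\rm out}\in S^*$.*

*Proof.* Take the bypass edge, then the grow edge $K-1$ times, then the seed edge. This execution ends in $\mathrm{state}(a_{\rm in})$. There we have $m=B$, so the guard $\mathrm{box}$ holds for all points of $A$.

We proceed by induction on derivations. Let $a$ be derived by a rule $\rho=(g,e_1,e_2)$, with $\mathrm{state}(a-e_1)$ and $\mathrm{state}(a-e_2)$ in $I[h]$. If $\rho$ is unary, then by (5.1) its edge leads from $\mathrm{state}(a-e_1)$ to $\mathrm{state}(a)$. If $\rho$ is binary, then $I[u_\rho]$ contains
$$(\lambda(a),v_{K-1},\lambda(a),1)\quad\text{and}\quad(\lambda(a),v_{K-1},-\lambda(a),-1).$$
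By convexity it contains their midpoint, which is $\mathrm{state}(a)$. This state passes the guard of the edge back to $h$. ∎

## 6. Complexity

We first derive the lower bounds, then examine the running example, and finally prove matching upper bounds.

### 6.1. Lower Bounds on the Complexity

**Theorem 6.1.** *Every convex analysis that is at least as precise as the standard analysis is 2-EXPTIME-hard, even on simple instances. In particular, the standard analysis is.*

*Proof.* If $a_{\rm out}\notin S^*$, the analysis answers *safe* on $G(\mathcal C)$, by Lemma 5.5. If $a_{\rm out}\in S^*$, then by Lemma 5.7 no convex inductive invariant is empty at $\mathbf{bad}$, so it answers *unknown*. We conclude by Lemma 2.2, since 2-EXPTIME is closed under complement. ∎

**Theorem 6.2.** *Every sound analysis that is at least as precise as the standard analysis is EXPSPACE-hard, even on simple instances.*

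*Proof.* Let $\mathcal C$ be unary. If $a_{\rm out}\notin S^*$, the analysis answers *safe*, as before. If $a_{\rm out}\in S^*$, we apply Lemma 5.7 to the invariant of reachable states. It shows that $\mathbf{bad}$ is reachable, so the analysis answers *unknown*. We conclude by Lemma 2.2, since EXPSPACE is closed under complement. ∎

Both proofs use precision only on the programs $G(\mathcal C)$. By Remark 5.6, the same lower bounds therefore apply to Algorithm 1 with any of the widenings mentioned there.

**Corollary 6.3.**

1. *No sound analysis that runs in polynomial space is at least as precise as the standard analysis.*
2. *Unless NEXPTIME = EXPSPACE, there is no sound proof system, with proofs checkable in time polynomial in their length and that of the instance, in which every instance that the standard analysis proves safe has a safety proof of length $2^{L^{O(1)}}$.*

*Proof.* The first claim follows from Theorem 6.2 and the space hierarchy theorem. For the second, searching for such a proof would be a sound analysis that is at least as precise as the standard one. Its set of *safe* instances would be in NEXPTIME, and EXPSPACE-hard by Theorem 6.2. ∎

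The first claim covers the algorithm of [9] with any way of choosing templates of polynomial size. Indeed, one can try all of them in polynomial space.

### 6.2. An Example with Doubly Exponential Behavior

For invariants made of linear inequalities, the running example gives a stronger bound, with no complexity-theoretic assumption. The program $G(\mathcal C_k)$ has $O(k)$ edges, and all its coefficients have $O(k)$ bits.

**Theorem 6.4.** *For every $k\ge2$, the following hold.*

1. *The standard analysis proves $G(\mathcal C_k)$ safe, after more than $2^{2^k-3}$ updates.*
2. *Let $Z$ be a set of states that contains all states reachable at $h$, and no state from which an execution starting at $h$ reaches $\mathbf{bad}$. If $Z$ is defined by a Boolean combination of strict or non-strict linear inequalities, then at least $2^{2^k-3}$ distinct inequalities occur in it.*

*Proof.* Note that $2^{2^k-3}=B/4$.

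(1) The answer is *safe* by Lemma 5.5. When step 2 ends, after $i$ updates, the result is an inductive invariant. By Lemma 5.7, $X_i$ contains $\mathrm{state}(B,0,0,0)$. By Lemma 5.5 and (5.2), we get $(B,0,0,0)\in S_{i-1}$. Deriving this point takes $B/4$ rule applications, so $i>B/4$.

(2) Consider the states $\mathrm{state}(\xi,0,0,0)$ for $\xi=0,2,4,\dots,B$. Those with $\xi\equiv0\pmod4$ are reachable at $h$, by Lemma 5.7. From those with $\xi\equiv2\pmod4$, repeated subtraction of 4 leads to $\mathrm{state}(a_{\rm out})$, and then to $\mathbf{bad}$. Membership in $Z$ thus changes $B/2$ times along the sequence.

On these states, a linear inequality becomes a polynomial inequality of degree at most 2 in $\xi$. Its truth value changes at most twice. At least $B/4$ inequalities are therefore needed. ∎

The point $h$ has self-loops, so it belongs to every feedback vertex set. Hence any template with which the method of [9] proves $G(\mathcal C_k)$ safe has at least $2^{2^k-3}$ rows, however the loop-free paths are treated.

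### 6.3. Upper Bounds on the Complexity

We now allow arbitrary instances, with any number of variables and of widening points. Let $L\ge2$ be the length of the instance. We assume that the variables are listed explicitly, so that $n\le L$. The point to establish is that, although there may be doubly exponentially many iterations, only polynomially many of them can lengthen the coefficients.

**Lemma 6.5.** *There is a constant $c$, depending only on $\delta$ and $\delta'$, such that every polyhedron computed by Algorithm 1 has facet complexity at most $\Phi=2^{L^c}$. The algorithm performs at most $2^{O(\Phi)}$ updates.*

*Proof.* A join is generated by the generators of its operands. By Theorem 2.1, its facet complexity is at most $L^{O(1)}$ times the largest facet complexity of an operand.

The image $[\![s]\!](P)$ is a projection of the polyhedron defined by $x\in P$ and $s$. That polyhedron has facet complexity $\varphi(P)+O(L)$, in a space of dimension $O(L)$. Projecting does not increase the vertex complexity. So by Theorem 2.1 again, $\varphi([\![s]\!](P))\le L^{O(1)}\varphi(P)$.

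The polyhedra $\hat X[v]$, $F_w(X)$ and $Q$ are obtained from $X$ by joins and images nested to depth $O(L)$. Let $\varphi(X)$ be the largest facet complexity of an $X[w]$. All these polyhedra then have facet complexity at most $\kappa\,\varphi(X)$, where $\kappa=L^{O(L)}$.

Call an update of $w$ *growing* if it is one of the first $\delta$ updates of $w$, or if $\dim Q>\dim X[w]$. There are at most $|W|(\delta+n+1)=O(L^2)$ growing updates. By (W1), each of them multiplies $\varphi(X)$ by at most $\kappa$, and so does each descending step. By (W2), the other updates do not increase $\varphi(X)$. All facet complexities are therefore at most $\kappa^{O(L^2)}\le 2^{L^c}$.

There are $2^{O(\Phi)}$ inequalities of size at most $\Phi$, so each polyhedron has $2^{O(\Phi)}$ facets. In an update that is not growing, $Q$ strictly contains $X[w]$ and has the same affine hull. By (W2), the update strictly decreases the number of facets of $X[w]$. Hence at most $|W|\cdot2^{O(\Phi)}$ such updates can occur in a row. ∎

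**Theorem 6.6.** *Deciding whether the standard analysis answers safe is 2-EXPTIME-complete.*

*Proof.* Hardness is Theorem 6.1. For membership, we run Algorithm 1, removing redundant constraints after each operation. By Lemma 6.5, it handles systems of $2^{O(\Phi)}$ constraints of size $L^{O(1)}\Phi$, in dimension $O(L)$.

One can convert between constraints and generators by examining all subsets of $O(L)$ of them, in time $2^{L^{O(1)}\Phi}$. Given both descriptions, joins, images, inclusion tests and widenings reduce to linear algebra and linear programming. There are $2^{O(\Phi)}$ such operations, so the total time is $2^{L^{O(1)}\Phi}$. ∎

Lemma 6.5 also shows that doubly exponentially many template rows always suffice. Take as rows the left-hand sides of all inequalities of size at most $\Phi$. The result of the standard analysis is then an inductive invariant of the template domain, so it contains the strongest one.

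If we give up convexity, exponential space is enough.

**Theorem 6.7.** *There is a sound analysis that is at least as precise as the standard analysis and runs in exponential space.*

*Proof.* Call two states *equivalent* if they satisfy the same non-strict linear inequalities of size at most $\Phi$. Consider the graph whose vertices are the pairs $(v,C)$, where $v\in N$ and $C$ is an equivalence class. It has an arc from $(u,C)$ to $(v,C')$ if some edge $(u,s,v)$ leads from a state of $C$ to a state of $C'$. Our analysis answers *safe* if no path leads from a vertex $(\mathbf{st},C)$ to a vertex $(\mathbf{bad},C')$.

Every execution induces a path in this graph, so the analysis is sound.

Let $\hat X$ be the result of the standard analysis. By Lemma 6.5, each $\hat X[v]$ is a union of classes. As $\hat X$ is inductive, every vertex $(v,C)$ reached from $\mathbf{st}$ satisfies $C\subseteq\hat X[v]$. So our analysis answers *safe* whenever $\hat X[\mathbf{bad}]=\emptyset$.

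It remains to bound the space. An arc from $(u,C)$ to $(v,C')$ is witnessed by a solution of $x\in C$, $x'\in C'$ and $s$. This is a system of strict and non-strict inequalities, each of size $\Phi+O(L)$, in $O(L)$ unknowns. We claim that it has a rational solution of size $L^{O(1)}\Phi$ if it has any solution.

To see this, replace each strict inequality $f<0$ by $f+\varepsilon\le0$, and add $0\le\varepsilon\le1$. The resulting polyhedron has a point with $\varepsilon>0$. Since $\varepsilon$ is bounded on it, all its rays have $\varepsilon=0$. One of its generating points therefore has $\varepsilon>0$, and Theorem 2.1 bounds the size of that point. The same argument shows that every class has a representative of size $L^{O(1)}\Phi$.

A nondeterministic machine can thus follow a path while storing only a program point and a representative of the current class. At each step, it guesses an edge and a small witness, and checks the statement. It also checks that the first state of the witness is equivalent to the stored one, by running through all inequalities of size at most $\Phi$. This takes space polynomial in $\Phi$. By Savitch's theorem [19], the existence of a path can be decided deterministically in space polynomial in $\Phi$. ∎

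## 7. Conclusion and further research directions

For real programs with non-strict linear statements, the standard polyhedral analysis is 2-EXPTIME-complete, and no convex analysis of the same precision belongs to a lower class. Without the requirement of convexity, the least complexity of this precision is EXPSPACE. The gap has a simple source. Taking a midpoint combines two states, which lets a convex invariant apply binary rules and thus simulate alternation.

These results complement those of Gawlitza and Monniaux [9]. Strategy iteration is optimal within its template and has a far lower worst-case complexity than widening. For that very reason, no choice of small templates lets it prove everything that widening proves. Likewise, a sound analyzer that stays within polynomial space by dropping constraints or rounding coefficients must lose some proofs.

Our programs are artificial, and we make no claim about the behavior of either method on real code. We have not tried to minimize the number of variables, and it would be useful to know for which number doubly exponential behavior first appears.

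Finally, our upper bounds concern Algorithm 1, in which the value at a widening point is never reset. Some analyzers restart the analysis of an inner loop at each iteration of the enclosing one. The lower bounds apply to them too, since they use a single loop. The count of growing updates in Lemma 6.5 does not, and we leave the exact complexity of such iteration schemes open.

## References

[1] R. Bagnara, P. M. Hill, E. Ricci, and E. Zaffanella. Precise widening operators for convex polyhedra. *Science of Computer Programming*, 58(1–2), 2005.

[2] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26(2), 2001.

[3] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. *Journal of the ACM*, 28(1), 1981.

[4] P. Cousot and N. Halbwachs. Automatic discovery of linear restraints among variables of a program. In *POPL*, 1978.

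[5] H. Edelsbrunner and R. Seidel. Voronoi diagrams and arrangements. *Discrete & Computational Geometry*, 1, 1986.

[6] N. Fijalkow, E. Lefaucheux, P. Ohlmann, J. Ouaknine, A. Pouly, and J. Worrell. On the Monniaux problem in abstract interpretation. *Journal of the ACM*, 72(2), 2025.

[7] P. C. Fischer, A. R. Meyer, and A. L. Rosenberg. Counter machines and counter languages. *Mathematical Systems Theory*, 2(3), 1968.

[8] C. Flanagan and K. R. M. Leino. Houdini, an annotation assistant for ESC/Java. In *FME*, 2001.

[9] T. M. Gawlitza and D. Monniaux. Invariant generation through strategy iteration in succinctly represented control flow graphs. *Logical Methods in Computer Science*, 8(3:29), 2012.

[10] T. Gawlitza and H. Seidl. Precise relational invariants through strategy iteration. In *CSL*, 2007.

[11] N. Halbwachs. *Détermination automatique de relations linéaires vérifiées par les variables d'un programme*. PhD thesis, Université scientifique et médicale de Grenoble, 1979.

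[12] N. Halbwachs, Y.-E. Proy, and P. Roumanoff. Verification of real-time systems using linear relation analysis. *Formal Methods in System Design*, 11(2), 1997.

[13] B. Huber, J. Rambau, and F. Santos. The Cayley trick, lifting subdivisions and the Bohne–Dress theorem on zonotopal tilings. *Journal of the European Mathematical Society*, 2(2), 2000.

[14] V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. In *IPCO*, 2011.

[15] D. Monniaux. On the decidability of the existence of polyhedral invariants in transition systems. *Acta Informatica*, 56(4), 2019.

[16] D. Monniaux. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146, 2026.

[17] D. Monniaux and P. Schrammel. Speeding up logico-numerical strategy iteration. In *SAS*, 2014. Extended version: arXiv:1403.2319.

[18] S. Sankaranarayanan, H. B. Sipma, and Z. Manna. Scalable analysis of linear systems using mathematical programming. In *VMCAI*, 2005.

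[19] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4(2), 1970.

[20] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[21] G. Singh, M. Püschel, and M. Vechev. Fast polyhedra abstract domain. In *POPL*, 2017.

[22] H. R. Tiwary. On the hardness of computing intersection, union and Minkowski sum of polytopes. *Discrete & Computational Geometry*, 40(3), 2008.

[23] D. Van Horn and H. G. Mairson. Deciding $k$CFA is complete for EXPTIME. In *ICFP*, 2008.

[24] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.
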